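# Estimation of Image Information From Fewer Pixels Than Parameters in Homogeneous Markov Random Fields With Bounded Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*—A homogeneous Markov random field (MRF) with $q$ gray levels and largest cliques of $k\ge2$ pixels has on the order of $q^k$ parameters. This paper asks how many pixels of one image are needed to estimate its information content $-N^{-1}\log P(X)$, whose mean is the spatial entropy per pixel. The neighboring system is fixed and $q$ is large. Suppose that the clique weights differ by a factor of at most $K\le q^\delta$ and that $q^{-\delta}\le\varepsilon\le\delta$, for a small constant $\delta$. Then $O(q^k/(\varepsilon\log q))$ pixels give accuracy $\varepsilon$, in any dimension and without assuming causality, mixing, or a unique phase. This order is optimal when $K\ge C\log^2q$. For fixed $K$ and $\varepsilon$, polynomially fewer than $q^k$ pixels suffice. For planar 4-neighbor fields with $K\ge q^4$, order $q^2$ is necessary. The optimal order is also obtained for the spatial mutual information of two first order fields coupled pixel by pixel. The main step is an explicit approximation, valid with fewer pixels than parameters, to the amount by which maximum likelihood overfits.

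*Index Terms*—Cut norm, image spatial entropy, joint histogram, Markov random field (MRF), sample complexity, spatial mutual information.

## I. INTRODUCTION

The entropy of an image depends on the joint distribution of all its pixels, while one image offers only enough data for histograms of very low dimension. Razlighi, Kehtarnavaz, and Nosratinia [1] met this difficulty by restricting the model. Building on the Markov mesh [2] and the Pickard field [3], they introduced the quadrilateral MRF, which is causal from all four corners. Its image spatial entropy (ISE) is expressed through 2-D joint histograms, and they derived a similar expression for image spatial mutual information (ISMI).

Two questions remain. Do clique histograms still suffice for an ordinary, noncausal MRF? How many pixels are really needed?

For a given stationary MRF, Marcus and Pavlov [4] compute bounds on the entropy that converge under strong spatial mixing. Their problem is computational, whereas here the field is unknown. For independent samples on $S$ symbols, the optimal sample size is of order $S/(\varepsilon\log S)$ when $\varepsilon$ is not too small [5]–[7]. The closest earlier result is by Han *et al.* [8], who obtained the order $q^2/(\varepsilon\log q)$ for reversible Markov chains under conditions on the relaxation time. Their proof represents a chain by stacks of independent samples [9], and so relies on causality. No corresponding result appears to be known for noncausal fields in two or more dimensions.

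The quantity estimated in this paper is the information content of the observed $N$-pixel image,
$$\iota(X)=-N^{-1}\log P(X),\qquad \mathbb E\,\iota(X)=H(X)/N. \tag{1}$$
When phases coexist, one image may display only one of them, so $\iota(X)$ is a more suitable target than its mean. When $\iota(X)$ is concentrated, the two targets agree.

Let $N^*$ be the least size from which on some estimator is within $\varepsilon$ of $\iota(X)$ with probability at least $2/3$, for every field with weight ratio at most $K$. For large $q$, the following is proved.

| Assumptions | $N^*$ |
|---|---|
| $C\log^2q\le K\le q^\delta$ and $q^{-\delta}\le\varepsilon\le\delta$ | $\Theta(q^k/(\varepsilon\log q))$ |
| $K$ and $\varepsilon$ fixed | at most $q^{k-\delta'}$, with $\delta'=\delta'(K,\varepsilon)>0$ |
| planar 4-neighbor field, $K\ge q^4$, fixed $\varepsilon\le1/30$ | $\Theta(q^2)$ |

In the first range, noncausality therefore costs at most a constant factor in data, since the lower bound is proved with causal fields. The estimator maximizes the likelihood and then applies an explicit correction to every histogram bin. It runs in randomized polynomial time when $\varepsilon$ is fixed and $K$ is at most polylogarithmic in $q$.

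Section II gives the model and three lemmas. Section III treats ISE and Section IV treats ISMI. Section V proves the lower bounds with synthesized images, and Section VI concludes. All lemmas are proved in the Appendix.

## II. HOMOGENEOUS MARKOV RANDOM FIELD

### A. Model

Fix *shapes* $S_1,\dots,S_J\subset\mathbb Z^d$, each with at least two points and the largest with $k$ points. No shape may contain a translate of another. The 4-neighbor field has $d=J=k=2$. Constants depend only on the shapes unless stated otherwise, logarithms are natural, and $q$ is sufficiently large.

Let $\Lambda$ be a cube of $N$ pixels. A *clique* $e$ is a translate of a shape inside $\Lambda$. The boundary $\partial$ consists of the pixels lying in a translate that leaves $\Lambda$, so $|\partial|=O(N^{1-1/d})$.

A *cell* $c$ is a shape with a gray level at each of its points. Write $x_e$ for the cell that $e$ shows in the image $x$, and $n_c$ for the number of cliques showing $c$. The $n_c$ form the joint histograms. The normalized gray-level histogram is $\hat p$.

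For a positive probability vector $p$ on the levels and positive weights $W$ on the cells, put $\theta=(p,W)$ and
$$P_\theta(x)=\frac1{Z(\theta)}\prod_v p(x_v)\prod_e W(x_e).$$

*Definition 1:* The class $\mathcal F(K)$ consists of the laws $P(x)\propto\beta(x_\partial)P_\theta(x)$ with $1\le W\le K$. Here $\beta>0$ changes by a factor of at most $K^D$ when one pixel changes, where $D=\sum_j|S_j|$.

The vector $p$ is unrestricted. The factor $\beta$ covers free, fixed, and toroidal boundaries. It also covers the restriction to $\Lambda$ of any infinite-volume Gibbs field with these weights, since that is a mixture of fixed boundaries. Note that
$$|\log P(x)-\log P_\theta(x)|\le D|\partial|\log K. \tag{2}$$

### B. Intensities and Conventions

Let $p_c$ be the product of $p$ over the entries of $c$. Define the *intensity* of $c$ by
$$\lambda_c(x)=\sum_e\nu_e(c),\qquad \nu_e(c)=P_\theta(X_e=c\mid X_{\Lambda\setminus e}=x_{\Lambda\setminus e}).$$
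The intensities depend on the image, so they follow whichever phase it displays.

Put $\kappa=2K^{2kD}$. Under $P$ or $P_\theta$, the conditional law of any $k$ or fewer pixels, given the rest, is within a factor $\kappa/2$ of the product law $p$. Each shape has between $N/2$ and $N$ cliques. Hence
$$Np_c/\kappa\le\lambda_c\le\kappa Np_c,\qquad \sum_c\lambda_c=\sum_cn_c\le JN. \tag{3}$$
Changing one pixel changes $\lambda_c$ by $O(\kappa p_c)$.

Lemmas 2 and 3 and Theorem 1 assume that $X\sim P\in\mathcal F(K)$ and that a number $M$ satisfies
$$\max(K,\log q)\le M\le q^{\delta_0},\qquad q^k/M\le N\le q^{k+1}. \tag{4}$$
Put $\gamma=1/(8d)$. A quantity is *negligible* if its absolute value is at most $NM^{O(1)}q^{-\gamma}$. The right side of (2) is an example. The signs $\approx$ and $\lesssim$ denote equality and inequality up to negligible terms.

Exponents $O(1)$ in a conclusion may depend on those in its hypotheses, but never on $\delta_0$. The constant $\delta_0$ is chosen last, small in terms of the finitely many exponents in the proofs of Theorems 1–3. In particular, the negligible terms there are at most $N/M$.

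### C. Cut Norm

A *test* on the shape $S_j$ is a function $f=\prod_{s\in S_j}f_s$ of its cells, where $|f_s|\le1$ and $f_s$ does not depend on the level at $s$. For a probability vector $\rho$, define
$$\|\Delta\|_\rho=\max_{j,f}\Big|\sum_{c\text{ of shape }j}\rho_c\Delta_cf_c\Big|.$$
This is a form of the Frieze–Kannan cut norm [10]. The maximum is attained at one of the $\exp(O(q^{k-1}))$ tests whose factors take values $\pm1$. One-pixel factors can be absorbed into a test, so
$$\|\Delta\|_{\rho'}\le B^k\|\Delta\|_\rho \tag{5}$$
if $B\ge1$ and $\rho'\le B\rho$ on all levels occurring in the support of $\Delta$.

No clique contains another. Hence the product of the weights of the other cliques meeting $e$, as a function of $x_e$, is $K^{O(1)}$ times a test. It follows that, for every image and every $u$,
$$\Big|\sum_c\lambda_cu_c\Big|\le JNK^{O(1)}\|Wu\|_p. \tag{6}$$

*Lemma 1:* (a) If $T\ge2$ and $1/T\le W',W''\le T$, then
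$$|\log Z(\rho,W')-\log Z(\rho',W'')|\le NT^{O(1)}\big(\|W'-W''\|_\rho+\|\rho-\rho'\|_1\big).$$
(b) Any family of functions on the cells that are bounded by 1 has a subfamily of size $\exp(O(q^{k-3/4}))$ approximating every member within $2q^{-\gamma}$ in $\|\cdot\|_\rho$.

### D. Poisson Behavior of the Joint Histograms

*Lemma 2:* There is an event $\mathcal E$ of probability at least $1-q^{-2}$ on which, for all cells $c$ and levels $a$,
$$n_c\le C(\kappa Np_c+\log q),\qquad n_c=0\ \text{ if }p_c<q^{-2k-5}, \tag{7}$$
$$\frac{p(a)}{2\kappa}-\frac{C\log q}N\le\hat p(a)\le2\kappa p(a)+\frac{C\log q}N. \tag{8}$$

A statement holds *with overwhelming probability* if it holds on $\mathcal E$ apart from an event of probability $O(\exp(-q^{k-1/4}))$. Any $\exp(O(q^{k-3/4}))$ such statements, with uniform constants, hold together with probability $1-O(q^{-2})$.

A set of cells is *regular* if each of its cells has pairwise distinct levels and satisfies $M^{-O(1)}\le Np_c\le M^{O(1)}$.

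*Lemma 3:* For nonrandom $u$, $\mathcal T$, $\mathcal R$, and $G$, each of the following holds with overwhelming probability.

(a) If $|u|\le1$, then $\sum_cu_c(n_c-\lambda_c)\approx0$.

(b) Let $M^{-O(1)}\le\tau\le1$. Let $\mathcal T$ be the union of a set with $\sum p_c=O(\tau)$ and a set of $O(\tau^2N)$ cells. Then $\sum_{\mathcal T}|n_c-\lambda_c|$ and the number of occupied cells in $\mathcal T$ are $O(\kappa\tau N)$, and
$$\sum_{\mathcal T}n_c|\log(n_c/\lambda_c)|=O(\kappa\tau N\log q).$$

(c) Let $\mathcal R$ be regular. Suppose that $|G_c(i,\lambda)|$ and $|\partial_\lambda G_c(i,\lambda)|$ are at most $(M+i)^{O(1)}$ for integers $i\ge0$ and $\lambda$ in the range (3). Then
$$\sum_{c\in\mathcal R}G_c(n_c,\lambda_c)\approx\sum_{c\in\mathcal R}\sum_{i\ge0}e^{-\lambda_c}\frac{\lambda_c^i}{i!}\,G_c(i,\lambda_c).$$

## III. IMAGE SPATIAL ENTROPY

### A. Overfit of Maximum Likelihood

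Write $\ell(\theta')=\log P_{\theta'}(X)$. For a constant $A$ fixed in the next proof, let
$$\ell^*=\sup\{\ell(p',W'):\ p'\text{ any positive probability vector},\ 1\le W'\le M^A\}.$$
This depends on the image only through its histograms. The following theorem plays the part of Wilks's theorem when parameters may outnumber pixels.

*Theorem 1:* Under (4), with probability $1-O(q^{-2})$,
$$\ell^*-\log P(X)=\sum_cn_c\log\frac{n_c}{\lambda_c}+O(N/M). \tag{9}$$

*Proof:* A model attaining the right side is constructed first. It is then shown to be nearly optimal.

*1) The candidate.* Put $\tau=1/(\kappa M^2)$. Let $\mathcal R$ be the set of cells with distinct levels and $\tau/M\le Np_c\le\tau^{-2}$. The cells below this range have $\sum p_c\le J\tau$. At most $J\tau^2N$ cells lie above it, and $O(q^{k-1})$ cells have a repeated level. Thus Lemma 3(b) applies to the complement of $\mathcal R$.

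Put $\eta=M^{-2}$ and define
$$r_c=(1-\eta)\,n_c/\lambda_c+\eta\quad(c\in\mathcal R),\qquad r_c=1\quad(c\notin\mathcal R).$$
Let $\tilde W=Wr$ and $\tilde\theta=(p,\tilde W)$. By (3) and (7), $\eta\le r\le M^{O(1)}$. Fix $A$ so that $\tilde W/\eta\le M^A$. Scaling the weights does not change the law, so $\ell^*\ge\ell(\tilde\theta)$.

On $\mathcal R$ we have $n_c-\lambda_cr_c=\eta(n_c-\lambda_c)$ and
$$-2\eta n_c\le n_c\log r_c-n_c\log(n_c/\lambda_c)\le\eta\lambda_c.$$
Together with Lemma 3(b), this gives
$$\sum_c|n_c-\lambda_cr_c|=O(N/M^2),\qquad \sum_cn_c\log r_c=\sum_cn_c\log\frac{n_c}{\lambda_c}+O(N/M). \tag{10}$$

For every $\pm1$ test $f$, apply Lemma 3(c) to $G_c(i,\lambda)=Np_cW_cf_c\,(i/\lambda-1)$, whose Poisson mean is zero. The result is
$$N\|\tilde W-W\|_p\approx0. \tag{11}$$
By Lemma 1(a), $\log Z(\tilde\theta)\approx\log Z(\theta)$, and therefore
$$\ell(\tilde\theta)\approx\ell(\theta)+\sum_cn_c\log r_c. \tag{12}$$
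In view of (2), (10), and (12), it remains to prove $\ell^*\le\ell(\tilde\theta)+O(N/M)$.

*2) A short step toward a competitor.* Let $\theta'=(p',W')$ be admissible. Put $Q=q^{k+3}$, and let $\Pi$ be the set of probability vectors whose entries are positive multiples of $1/Q$. Then $|\Pi|=\exp(O(q\log q))$.

Replace $p'(a)$ by $\lceil(Q-q)p'(a)\rceil/Q$ and add the missing mass to one level. No entry shrinks by more than the factor $1-q/Q$, and the change in $\ell_1$ norm is at most $2q/Q$. By Lemma 1(a), $\ell(\theta')$ decreases at most negligibly. We may thus assume $p'\in\Pi$.

Let $\phi=\log(W'/\tilde W)$, so that $|\phi|=O(\log M)$. Choose a constant $B$ with $3(1+r)(1+|\phi|)\le M^B$. Put
$$t=M^{-2B-1},\qquad \omega=tM^B,\qquad\text{so that}\quad \omega^2=t/M.$$
Define $\theta_t=(p_t,W_t)$ by $p_t\propto p^{1-t}(p')^t$ and $W_t=\tilde We^{t\phi}$. The log-likelihood is concave in the logarithms of the parameters, so
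$$\ell(\theta')-\ell(\tilde\theta)\le\big(\ell(\theta_t)-\ell(\tilde\theta)\big)/t. \tag{13}$$

Put $u=r(e^{t\phi}-1)$. Then
$$|u|\le\omega,\qquad u=tr\phi+O(\omega^2),\qquad W_t-W(1+u)=\tilde W-W. \tag{14}$$
Levels occurring in $\mathcal R$ have $p(a)\ge q^{-O(1)}$. Since also $p'\ge1/Q$ and $t\le1/\log q$, we have $p_t=O(p)$ on those levels. By (5), estimate (11) holds in the norm $\|\cdot\|_{p_t}$ as well.

*3) Replacement by a nonrandom model.* For each $p'\in\Pi$, apply Lemma 1(b) with $\rho=(p+p_t)/2$ to the family $\{Wu'/K:|u'|\le\omega\}$. This gives a nonrandom list of $\exp(O(q^{k-3/4}))$ pairs $(p',u')$. By (5), for any competitor the list has a $u'$ with
$$N\|W(u-u')\|_p\approx0,\qquad N\|W(u-u')\|_{p_t}\approx0. \tag{15}$$

Write $\theta^\circ=(p_t,W(1+u'))$. Simultaneously for all listed pairs,
$$\ell(\theta^\circ)\lesssim\ell(\theta),\qquad\sum_c(n_c-\lambda_c)u'_c\approx0. \tag{16}$$
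The first statement follows from (2) and Markov's inequality, which gives $P_{\theta^\circ}(X)/P(X)\le e^s$ with probability at least $1-e^{-s}$. Take $s=q^{k-1/4}$, which is negligible. The second statement is Lemma 3(a).

By (11), (14), (15), and Lemma 1(a), $\log Z(\theta_t)\approx\log Z(\theta^\circ)$. Using (12), then (16), and then (6) with (15), we obtain
$$\begin{aligned}
\ell(\theta_t)-\ell(\tilde\theta)&\approx\ell(\theta^\circ)-\ell(\theta)+\sum_cn_c\big[t\phi_c-\log(1+u'_c)\big]\\
&\lesssim t\sum_cn_c\phi_c-\sum_c\lambda_cu'_c+O(N\omega^2)\\
&\approx t\sum_c(n_c-\lambda_cr_c)\phi_c+O(N\omega^2).
\end{aligned}$$
The last line is $O(tN/M)$ by (10). A negligible term divided by $t$ is still negligible, so (13) completes the proof. ∎

### B. Bias Correction

The intensities in (9) are unknown, but the sum can be estimated from the counts alone.

*Lemma 4:* For an integer $L\ge1$, let
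$$b(i)=i\log i-i\psi(i)+\mathbf 1_{\{i=0\}}-(-2)^i\sum_{j<L}w_j\binom ji,\qquad w_j=\int_0^1\frac{2s}{1+s}\Big(\frac{1-s}{1+s}\Big)^jds.$$
Here $\psi$ is the digamma function, and the first two terms are zero at $i=0$. Then $|b|\le3^L$. For a Poisson variable $\xi$ of any mean $\lambda\ge0$,
$$\big|\mathbb E[\xi\log\xi-b(\xi)]-\lambda\log\lambda\big|\le\frac1{2L}.$$

The digamma term goes back to Grassberger [13], and the gain of a logarithm through polynomial approximation follows [5]–[7]. Take $L=\lfloor\delta_0\log_3q\rfloor$ and define
$$\hat H=\frac1N\Big(-\ell^*+\sum_cb(n_c)\Big). \tag{17}$$

*Theorem 2:* Let $\max(K,\log q)\le M\le q^{\delta_0}$ and $N\ge q^k/M$. For every $P\in\mathcal F(K)$, with probability $1-O(q^{-2})$,
$$|\hat H-\iota(X)|\le C\Big(\frac{q^k}{N\log q}+\frac1M\Big). \tag{18}$$

*Proof:* Suppose first that $N\le q^{k+1}$, and put $M_0=q^{\delta_0}$. By Theorem 1, it suffices to show that
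$$\sum_c\big[n_c\log(n_c/\lambda_c)-b(n_c)\big]=O(q^k/L+N/M_0). \tag{19}$$
Condition (4) also holds for $M_0$, so use Lemma 3 and the set $\mathcal R$ with that value. On $\mathcal R$, (19) follows from Lemmas 3(c) and 4.

Off $\mathcal R$, Lemma 3(b) bounds the logarithmic terms by $O(N/M_0)$. It also shows that $O(N/M_0^2)$ of these cells are occupied, each with $|b|\le M_0$. Every empty cell has $|b(0)|\le1/(2L)$, by Lemma 4 at $\lambda=0$. This proves (19).

Now let $N>q^{k+1}$. Every $P_{\theta'}$ is constant on images with the same histograms, so $\sum_xe^{\ell^*(x)}\le(N+1)^{O(q^k)}$. Markov's inequality gives
$$\ell(\theta)\le\ell^*\le\log P(X)+O(q^k\log N)$$
with probability at least $1-q^{-2}$. Also $\sum_c|b(n_c)|\le Jq^kM_0$. Together with (2), this gives (18). ∎

The choice $M=q^{\delta_0}$ needs no knowledge of $K$. It proves the upper bound in the first row of the table.

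To pass to ISE, clip $\hat H$ to $[0,\log q]$. Since $P(\iota>\log q+s)\le e^{-Ns}$, the clipping and the exceptional event add $O(q^{-1}\log q)$ to the mean error. Hence $\mathbb E|\hat H-\iota|$ obeys (18), and so does the bias $|\mathbb E\hat H-H(X)/N|$. The mean absolute error for $H(X)/N$ is larger by at most the fluctuation $\mathbb E|\iota-H(X)/N|$.

### C. Fixed Interaction Strength

*Corollary 1:* Fix $K$ and $\varepsilon>0$. There are $\delta'>0$ and an estimator such that, for large $q$, all $N\ge q^{k-\delta'}$, and all $P\in\mathcal F(K)$, the estimator is within $\varepsilon$ of $\iota(X)$ with probability $1-O(q^{-2})$.

*Proof:* Constants may now depend on $K$ and $\varepsilon$. Theorem 2 covers $N\ge q^k$. For smaller $N$, put $M=q^{\delta'}$ and $s_c=N\hat p_c$. Let $\mathcal R$ consist of the cells with distinct levels, all having $\hat p(a)\ge q^{-3/2}$, and with $M^{-2}\le s_c\le M^2$.

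By (8), $\hat p$ and $p$ are within a constant factor on levels with $\hat p(a)\ge q^{-3/2}$. The other levels have total $p$-mass $O(q^{-1/2})$. Hence $\mathcal R$ is regular, and Lemma 3(b) applies to its complement with $\tau=1/M$. A union bound over the $\exp(O(q\log q))$ histograms satisfying (8) permits this dependence on $\hat p$.

On $\mathcal R$, the ratio $y=\lambda_c/s_c$ stays in a fixed compact interval. Choose a polynomial $\sum_ja_jy^j$ within $\varepsilon/(2J)$ of $y\log y$ there. In (17), replace $b(i)$ by zero off $\mathcal R$, and on $\mathcal R$ by
$$b_c(i)=i\log(i/s_c)-\sum_ja_js_c^{1-j}\,i(i-1)\cdots(i-j+1).$$
The Poisson mean of $i\log(i/\lambda_c)-b_c(i)$ is $s_c(\sum_ja_jy^j-y\log y)$. These means sum to at most $\varepsilon N/2$ in absolute value.

Choose $\delta'\le\delta_0$ small in terms of the degree of the polynomial. Then Lemma 3(c) has error $o(N)$, and Theorem 1 finishes the proof. ∎

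### D. Computation

*Proposition 1:* If $M\le(\log q)^{O(1)}$ in Theorem 2 and $\varepsilon$ is fixed, then $\hat H$ can be computed within $\varepsilon$, with probability at least $1-1/q$, in time polynomial in $N$ and $q$.

*Proof:* Put $R=A\log M$. By the rounding in Theorem 1, it suffices to maximize over $\log p'\in[-\log(Nq^3),0]^q$, without normalization, and $\log W'\in[0,R]^{\rm cells}$.

Tile $\Lambda$ by cubes of side $h=\lceil CR/\varepsilon\rceil$, and drop the cliques not contained in a tile. This replaces $N^{-1}\log Z$ by its value for one tile, with error $O(R/h)+o(1)$.

The resulting objective is concave. Its gradient is the observed frequency vector minus the expected frequency vector of a tile. One exact sample of a tile gives an unbiased gradient estimate of norm $O(1)$. Rejection sampling from independent pixels accepts with probability at least $e^{-JRh^d}=q^{-o(1)}$.

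Projected stochastic gradient ascent has expected error $O(\text{diameter}/\sqrt{\text{steps}})$ [14], so polynomially many steps suffice. The same sampling estimates the acceptance probability, and hence the partition function of a tile, at the final point. ∎

## IV. IMAGE SPATIAL MUTUAL INFORMATION

Consider two images $X,Y$ on $\Lambda$. Each has its own vector $p$ and its own nearest-neighbor weights, and a further weight acts on each *cross* pair $(X_v,Y_v)$. All weights lie in $[1,K]$, and a boundary factor is allowed as in Definition 1. Neither image is assumed to be Markov on its own. The target is
$$\iota(X;Y)=\frac1N\log\frac{P(X,Y)}{P(X)P(Y)},$$
whose mean is the ISMI per pixel.

Let $\ell^*_{XY}$, $\ell^*_{X|Y}$, and $\ell^*_{Y|X}$ be the maximized joint and conditional log-likelihoods, with weights in $[1,M^A]$. Define
$$\hat I=\frac1N\Big(\ell^*_{X|Y}+\ell^*_{Y|X}-\ell^*_{XY}-\sum_{c\text{ cross}}b(n_c)\Big).$$

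*Theorem 3:* Let $\max(K,\log q)\le M\le q^{\delta_0}$ and $N\ge q^2/M$. With probability $1-O(q^{-2})$,
$$|\hat I-\iota(X;Y)|\le C\Big(\frac{q^2}{N\log q}+\frac1M\Big).$$

*Proof:* Regard the levels of the two images as distinct symbols. The pair is a field with $2d+1$ types of two-pixel cliques, to which the proofs of Theorems 1 and 2 apply unchanged. The proof of (19) works for each type separately.

It remains to extend both theorems to $\ell(\theta')=\log P_{\theta'}(Y\mid X)$, with sums restricted to the cells involving $Y$. Concavity persists. Lemma 3 and (6) concern the joint field and are unaffected. Three other points need checking.

First, Lemma 1(a) holds for the conditional partition function if the norm uses $\hat p$ on the levels of $X$. Only the cross weights need a new argument. Along the interpolation in the proof of that lemma, with $\Delta=W''-W'$, pixel $v$ contributes at most
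$$T^{O(1)}\,\mathbb E_\zeta\Big|\sum_y\rho(y)\Delta(X_v,y)g_\zeta(y)\Big|$$
to the derivative. Here $\zeta$ lists the neighbors of $Y_v$ within $Y$, and $g_\zeta(y)$ is the product of their weights with $y$.

The law of $\zeta$ has density at most $T^{O(1)}$ with respect to the product law $\rho$, so it may be replaced by that law. The bound then depends on $v$ only through $X_v$ and the set of neighbors that $v$ has, for which there are $O(1)$ possibilities. For fixed $\zeta$, the sign of the inner sum is a function of $X_v$ and can be put into a test. Summing over $v$ gives $NT^{O(1)}\|\Delta\|$.

Second, (8) gives $\hat p\le M^{O(1)}p$ on levels occurring in $\mathcal R$, so (11) holds in this norm by (5). The lists in step 3 are now made for every possible histogram of $X$, using $(p+\hat p)/2$ on its levels. This multiplies their total size by only $\exp(O(q\log q))$.

Third, $P_{\theta^\circ}(Y|X)/P(Y|X)$ has mean one, and (2) holds for conditional laws with a factor of two. So (16) is retained. The counting argument for $N>q^3$ applies with $X$ fixed.

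The same holds with the images exchanged. Finally,
$$N\iota(X;Y)=\log P(X|Y)+\log P(Y|X)-\log P(X,Y),$$
and the corrections for cells within one image cancel. ∎

## V. LOWER BOUNDS VIA SYNTHESIZED IMAGES

### A. Optimality of the Rate

The first construction adapts the moment matching of [6] and the reduction to Poisson counts of [8]. The new requirements are a small weight ratio and arbitrary clique shapes.

*Lemma 5:* For every $m\ge3$ there are positive random variables $U_+,U_-$ with mean 1 and equal first $m$ moments such that $\mathbb EU_+\log U_+-\mathbb EU_-\log U_-$ is at least an absolute positive constant. Their values lie in an interval $[a,am^2]$ with $a\le1$.

*Theorem 4:* There are $C,\delta_1>0$ with the following property. Suppose that
$$K\ge C\log^2q,\qquad q^{-\delta_1}\le\varepsilon\le\delta_1,\qquad q\le N\le N_1:=\frac{\delta_1q^k}{\varepsilon\log q}.$$
Then every estimator misses $\iota(X)$ by more than $\varepsilon$ with probability at least $1/2-o(1)$, for some $P\in\mathcal F(K)$. The same holds for $H(X)/N$, and, with $k=2$, for $\iota(X;Y)$ in the model of Section IV.

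*Proof:* *1) The images.* Use one shape with $k$ points and make the other weights constant. Call $\lfloor q/2\rfloor$ levels *light*. Let $p$ spread mass $\alpha=C_1\varepsilon\le1/2$ evenly over them, and the remaining mass evenly over the other levels.

Write a cell as $(a,y)$, where $y$ is the level at its last point in raster order and $a$ is the *context*. Take $m=\lceil(k+1)\log q\rceil$ and choose a sign at random. For light $y$, draw the $U(a,y)$ as independent copies of $U_\pm$. For the other $y$, put $U(a,y)=1$. Set
$$W(a,y)=U(a,y)/z(a),\qquad z(a)=\sum_yp(y)U(a,y).$$
Then $P_\theta$ is generated by a raster scan. A pixel that ends a clique has law $p(\cdot)W(a,\cdot)$, and any other pixel has law $p$.

By Hoeffding's inequality, with probability $1-o(1)$ the sums $z(a)$, $\sum_ypU\log U$, and $\sum_ypU\log p$ are within $q^{-1/3}$ of their means for all $a$. The weight ratio is then at most $2m^2$, so $P_\theta\in\mathcal F(K)$. Every law $p(\cdot)W(a,\cdot)$ has entropy $H_\pm+O(q^{-1/4})$, where
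$$H_\pm=H(p)-\alpha\,\mathbb EU_\pm\log U_\pm.$$
The quantity $N\iota$ differs from the sum of the successive conditional entropies by a martingale with increments $O(\log q)$. Thus both $\iota$ and its mean are within $o(\varepsilon)$ of $H_\pm$, with probability $1-o(1)$. Fix $C_1$ so that $|H_+-H_-|\ge4\varepsilon$. An accurate estimate would then reveal the sign.

*2) No context is used too often.* Fix a clique with context pixels $V$, and let $V'$ be the union of the cliques of this shape meeting $V$. Given the pixels outside $V'$, the probability of context $a$ is proportional to $p_aF_a(1+o(1))$. Here $F_a$ is the average, over independent $p$-distributed pixels in $V'\setminus V$, of the product of $U$ over the cliques meeting $V'$.

Each such clique has a pixel in $V'\setminus V$. Two of them therefore show the same cell with probability $O(1/q)$, and the mean of $F_a$ over $U$ is $1+o(1)$.

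Changing one $U_c$ changes $F_a$ by at most $m^{O(1)}\chi_c$, where $\chi_c$ is the probability that some clique shows $c$. We have $\chi_c=O(1/q)$ and $\sum_c\chi_c=O(1)$. McDiarmid's inequality gives $|F_a-1|\le0.1$ except with probability $2\exp(-q/m^{O(1)})$. This holds simultaneously for the $q^{O(1)}$ choices of clique, context, and relevant outside pixels.

Every context therefore has conditional probability $O(q^{1-k})$. Split the cliques into $O(1)$ families with disjoint sets $V'$, and apply the binomial Chernoff bound. With probability $1-o(1)$, each context is used at most $\tau/2$ times, where $\tau=C_2N_1/q^{k-1}\ge q/\log q$.

*3) The sign is hidden.* Take independent Poisson counts with means $\tau p(y)U(a,y)$. For each $a$, arrange the resulting levels in random order. Given its length, this stack is an independent sample from $p(\cdot)W(a,\cdot)$. All stacks have length at least $\tau/2$ with probability $1-o(1)$. A raster scan reading the stacks thus simulates the image within $o(1)$ in total variation, without knowing $U$.

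Only the counts of light levels depend on the sign. Their means are at most $\mu=3\tau\alpha m^2/q$, and $\mu\le m/100$ when $\delta_1$ is small. Expand $e^{-\lambda}\lambda^i/i!$ in powers of $\lambda$. The terms of degree at most $m$ agree for the two signs, so the two laws of one count differ in total variation by at most
$$\sum_{j>m}(2\mu)^j/j!\le e^{-m}.$$
Summing over the cells gives $q^ke^{-m}\le1/q$. Hence the sign cannot be guessed with probability above $1/2+o(1)$.

For ISMI, let the pairs $(X_v,Y_v)$ be independent with law $p(a)p(y)W(a,y)$. Hoeffding's inequality gives $\sum_ap(a)W(a,y)=1+O(q^{-1/3})$ for all $y$. So $\iota(X;Y)$ is within $o(\varepsilon)$ of $\alpha\,\mathbb EU_\pm\log U_\pm$ with probability $1-o(1)$. The contexts are now independent, so step 2 is immediate, and step 3 is unchanged. ∎

### B. Strong Interactions

Some bound on $K$ is needed in Theorem 2. Part (a) below is the standard method of types [15] and is included for comparison.

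*Theorem 5:* (a) For any $K$, some estimator of $\iota(X)$ has error
$$O\big((q^k/N)\log(2+N/q^k)+N^{-1/d}\log q\big)$$
with probability at least $1-q^{-2}$.

(b) Consider the planar 4-neighbor system with $K\ge q^4$ and $q\le N\le q^2/100$. Every estimator misses $\iota(X)$ by more than $1/30$ with probability at least $1/2-o(1)$, for some $P\in\mathcal F(K)$.

*Proof:* (a) Let $\mathcal C(X)$ be the class of images with the same histograms and boundary as $X$. The law $P$ is constant on it, so $N\iota(X)-\log|\mathcal C(X)|=-\log P(\mathcal C(X))$. With probability at least $1-q^{-2}$, this lies between zero and the logarithm of $q^2$ times the number of classes. There are at most $q^{|\partial|}\binom{N+q^k}{q^k}^{J+1}$ classes.

(b) The idea is that a homogeneous field can memorize an entire binary picture. Divide the image into $3\times3$ blocks, and put $s=\lfloor\sqrt{q/18}\rfloor$. Write the row number of a block as two base-$s$ digits $a,a'$, and its column number as $y,y'$. Each pixel stores its position in the block and the digits shown here:
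$$\begin{matrix}(a,y)&(a,y')&(a,y')\\ (y)&(y,y')&(a,y)\\ (a',y)&(a',y')&(a',y')\end{matrix}$$
The lower right pixel also stores one bit. This needs at most $18s^2\le q$ levels.

Every digit can be copied from the left or upper neighbor, with row digits crossing block borders horizontally and column digits vertically. Fix such a source for each digit. Give an edge weight 1 if the two positions are consecutive and the required digits are copied. Otherwise give it weight $q^{-4}$ and call it *violated*. Take $p$ uniform, and let $\beta$ come from a correct row above the image and a correct column to its left.

The vertical edge entering the lower right pixel sees all four digits. In the *free* model, replace its weight 1 by $1/2$, for either bit. In the *memorized* model, also call this edge violated unless the bit equals $g(a,a',y,y')$, for a given binary table $g$. After scaling, both models lie in $\mathcal F(q^4)$.

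Given its left and upper neighbors, the values of a pixel that violate neither incoming edge have total weight at most 1. The other values have total weight at most $q^{-3}$. Summing in reverse raster order, the total weight of all images is at most $(1+q^{-3})^N=1+o(1)$. The images without violations have total weight exactly 1.

If $g$ is uniformly random, both models therefore produce the correct digits and independent fair bits, up to $o(1)$ in total variation. With probability $1-o(1)$, however, $\iota=(\log2)/9+o(1)$ in the free model and $\iota=o(1)$ in the memorized one. The gap exceeds $2/30$. ∎

## VI. CONCLUSION

For homogeneous MRFs with a moderate weight ratio, the information content of an image can be estimated from its clique histograms before there is even one sample per bin. Causality and mixing are not needed. In the stated range of weights and accuracies, the required number of pixels has been determined up to a constant factor, and likewise for the ISMI of two coupled first order fields.

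The results are asymptotic in $q$, and the constants have not been optimized for 8-bit images. The exact exponent at fixed $K$ remains open, as does the behavior for weight ratios between $q^\delta$ and $q^4$.

## APPENDIX

*Proof of Lemma 1:* (a) Put $\Delta=W''-W'$ and $W_s=W'+s\Delta$. Then
$$\frac{d}{ds}\log Z(\rho,W_s)=\sum_e\mathbb E_{(\rho,W_s)}\frac{\Delta(X_e)}{W_s(X_e)}.$$
Condition on the pixels outside $e$. As in (6), the term becomes $\sum_c\rho_c\Delta_cf_c$ for a test $f$, times a factor of at most $T^{O(1)}$. Interpolating from $\rho$ to $\rho'$ and conditioning on all pixels but one gives the other term in the same way.

(b) This is the weak regularity argument of [10], applied to each shape. If a function has cut norm above $q^{-\gamma}$, subtract $q^{-\gamma}$ times a suitable $\pm1$ test. Its squared $L^2(\rho)$ norm drops by at least $q^{-2\gamma}$.

Thus every member is within $q^{-\gamma}$ of a sum of at most $q^{2\gamma}$ scaled tests per shape. There are $\exp(O(q^{k-1+2\gamma}))$ such sums, and $2\gamma\le1/4$. Keep one member for each sum that occurs. ∎

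*Proof of Lemma 2:* Split the cliques into $O(1)$ families of disjoint cliques. Within a family, each clique shows $c$ with probability at most $\kappa p_c$ given the previous ones. Its count is therefore dominated by a binomial variable. Level counts are dominated in the same way from both sides.

Chernoff's bound and a union bound give (8) and the first part of (7). The expected number of cliques violating the second part is at most $Jq^kN\kappa q^{-2k-5}=o(q^{-2})$. ∎

*Proof of Lemma 3:* The following variant of Chatterjee's inequality [11] is used. Let $\mathbb E_e$ denote expectation under $P$ given the pixels outside $e$. Suppose that $\Phi$ changes by at most $B$ when one pixel changes, that $|F_e|\le B$, and that
$$\Big|\Phi-\sum_{e\cap\partial=\emptyset}(F_e-\mathbb E_eF_e)\Big|\le R$$
for every image. Then
$$P(|\Phi|>R+x)\le2\exp\big(-x^2/(CNB^2)\big). \tag{20}$$

To see this, obtain $X'$ from $X$ by resampling $e$. The pair is exchangeable, so
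$$\mathbb E\big[(F_e-\mathbb E_eF_e)e^{s\Phi}\big]=\tfrac12\mathbb E\big[(F_e(X)-F_e(X'))(e^{s\Phi(X)}-e^{s\Phi(X')})\big].$$
Since $|e^x-e^y|\le|x-y|(e^x+e^y)/2$, the absolute value is at most $kB^2|s|\,\mathbb Ee^{s\Phi}$. Summing over $e$ and integrating in $s$ gives $\log\mathbb Ee^{s\Phi}\le R|s|+CNB^2s^2$, which implies (20).

The exponent in (20) reaches $q^{k-1/4}$ at $x=CBN\sqrt Mq^{-\gamma}$. This is negligible when $B\le M^{O(1)}$. Note also that $\nu_e$ is the conditional law under $P$ whenever $e\cap\partial=\emptyset$.

(a) Apply (20) to $\Phi=\sum_cu_c(n_c-\lambda_c)$, with $F_e=u(X_e)$, $B=O(1)$, and $R=O(|\partial|)$.

(b) Use the same form of (20) with $x=C\tau N$. On the first set,
$$\sum|n_c-\lambda_c|\le\sum(n_c+\lambda_c)=\sum(n_c-\lambda_c)+2\sum\lambda_c=O(\kappa\tau N).$$
This also bounds the number of its occupied cells. On the second set, take a union bound over the $\exp(O(\tau^2N))$ sign patterns $u$. For large $C$ the failure probability is $O(e^{-\tau^2N})$, and $\tau^2N\ge q^{k-1/4}$.

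Finally, $n|\log(n/\lambda)|\le|n-\lambda|(1+\log^+(n/\lambda))$, and (7) gives $\log^+(n_c/\lambda_c)=O(\log q)$.

(c) Replace $G_c(i,\lambda)$ by $G_c(\min(i,i_0),\lambda)$, where $i_0$ is a sufficiently large power of $M$. By (7), the left side is unchanged on $\mathcal E$. Each Poisson mean changes by at most $1/q$, which is negligible in total.

Subtract the Poisson mean and call the result $\bar G_c(i,\lambda)$. It is bounded by $M^{O(1)}$ and is $M^{O(1)}$-Lipschitz in $\lambda$. Put $\Phi=\sum_{\mathcal R}\bar G_c(n_c,\lambda_c)$. One pixel affects $O(1)$ counts and moves each $\lambda_c$ by $O(\kappa p_c)$, so it changes $\Phi$ by at most $M^{O(1)}$.

Let $f_c$ solve the Stein–Chen equation
$$if_c(i,\lambda)-\lambda f_c(i+1,\lambda)=\bar G_c(i,\lambda),\qquad f_c(0,\lambda)=0. \tag{21}$$
For a bounded right side of Poisson mean zero, the supremum norm of the solution is at most an absolute constant times that of the right side [12, Lemma 1.1.1].

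The difference $f_c(\cdot,\lambda)-f_c(\cdot,\lambda')$ is a bounded solution of (21) at $\lambda$, with right side
$$\bar G_c(i,\lambda)-\bar G_c(i,\lambda')+(\lambda-\lambda')f_c(i+1,\lambda').$$
This right side therefore has Poisson mean zero. So $f_c$ is also bounded by $M^{O(1)}$ and $M^{O(1)}$-Lipschitz in $\lambda$.

Put $F_e=f_c(n_c,\lambda_c)$ if $X_e=c\in\mathcal R$, and $F_e=0$ otherwise. Then
$$\sum_eF_e=\sum_{\mathcal R}n_cf_c(n_c,\lambda_c).$$

Now overwrite $e$ with a cell $c\in\mathcal R$ of its shape. No other clique meeting $e$ can then show $c$, because the levels of $c$ are distinct. Hence $n_c$ rises by exactly one, unless $c$ was already shown by a clique meeting $e$. There are $O(1)$ such cells, each with $\nu_e(c)\le\kappa p_c\le M^{O(1)}/N$. The overwriting moves $\lambda_c$ by at most $M^{O(1)}/N$. Consequently, for $e\cap\partial=\emptyset$,
$$\mathbb E_eF_e=\sum_{\mathcal R}\nu_e(c)f_c(n_c+1,\lambda_c)+O(M^{O(1)}/N).$$
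Sum over $e$ and use (21). The hypothesis of (20) holds with $R=M^{O(1)}(1+|\partial|)$, which is negligible. ∎

*Proof of Lemma 4:* Since $\psi(i+1)=\int_0^\infty\big(e^{-x}/x-e^{-(i+1)x}/(1-e^{-x})\big)dx$, taking the Poisson mean gives the standard identity
$$\mathbb E\psi(\xi+1)=\log\lambda+\int_1^\infty e^{-\lambda x}\,\frac{dx}x.$$
Multiply by $\lambda$ and integrate by parts:
$$\mathbb E[\xi\psi(\xi)]=\lambda\log\lambda+e^{-\lambda}-\int_0^1e^{-\lambda/s}ds.$$

Let $L_j$ be the Laguerre polynomials, and put $z=(1-s)/(1+s)$. Their generating function [16, (5.1.9)] gives
$$e^{-\lambda/s}=(1-z)\sum_{j\ge0}z^je^{-\lambda}L_j(2\lambda),\qquad e^{-\lambda}L_j(2\lambda)=\mathbb E\Big[(-2)^\xi\binom j\xi\Big].$$
Moreover, $|e^{-\lambda}L_j(2\lambda)|\le1$ [16, (7.21.3)]. The error is therefore at most
$$\sum_{j\ge L}w_j=\int_0^1z^Lds\le\int_0^\infty e^{-2Ls}ds=\frac1{2L}.$$
The case $\lambda=0$ follows by continuity. The bound on $b$ follows from $0<i\log i-i\psi(i)<1$ for $i\ge1$, from $2^i\binom ji\le3^j$, and from $\sum_jw_j=1$. ∎

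*Proof of Lemma 5:* On the nodes $w\in\{1,4,\dots,m^2\}\cup\{2,3,5\}$, define
$$\sigma(w)=w\prod_{w'\ne w}(1-w/w')^{-1}.$$
Partial fractions give
$$\sum_w\frac{\sigma(w)}{w+s}=\prod_w(1+s/w)^{-1}.$$
Expanding at $s=\infty$ shows that $\sum\sigma(w)w^j=0$ for $0\le j\le m+1$.

We have $w\log w=\int_0^\infty\big(\frac w{1+s}-1+\frac s{w+s}\big)ds$ and $\sum1/w<3$. Hence
$$\sum_w\sigma(w)\,w\log w=\int_0^\infty s\prod_w(1+s/w)^{-1}ds\ge\int_0^\infty se^{-3s}ds=\frac19.$$

By Euler's sine product, $\prod_{i\le m,\,i\ne j}|1-j^2/i^2|\ge1/2$. The three extra nodes then give $w|\sigma(w)|=O(1/w)$ at $w=j^2$. The same product formula bounds $\sigma$ at $2$, $3$, and $5$. So $\sum w|\sigma(w)|=O(1)$.

Normalize the positive and negative parts of $\sigma$ to probability laws, and divide $w$ by their common mean, which is at least 1. The resulting variables have the stated moments and range. Their gap equals $2\sum\sigma(w)w\log w\big/\sum w|\sigma(w)|$, which is bounded below by an absolute constant. ∎
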